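\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{re}{Remark}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\V}{\mathcal{V}}

\title{A short proof of the permutation limit theorem\\
for mean survival times of uncured sub-populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two groups with cure fractions can be compared through the mean survival times
of their uncured members, given covariates. Dobler and Musta calibrate this
comparison by random permutation. Their main theorem says that the permuted
difference is asymptotically normal, although the logistic-Cox model is
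misspecified for the permuted samples. We give a short, self-contained proof.
Subtracting the score equations of the two permuted samples from each other
reduces the statistic to a difference of two sample means. The proof uses no
pooled estimator, no conditional limit theory for processes, and no earlier
result on cure models. The original statement needs two amendments: the
derivative of the score, whose inverse appears in the variance, must be assumed
nonsingular, and the variance must have sandwich form. We prove by examples that
the statement is false without either amendment.

\medskip\noindent
\emph{Keywords:} cure models, model misspecification, random permutation,
semiparametric likelihood.
\end{abstract}

\section{Introduction}

When a treatment cures some patients, its effect has two parts: the chance of
cure and the lifetime of those who are not cured. Mixture cure models keep these
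parts separate; see \cite{AK} for a review. Dobler and Musta \cite{DM} summarize
the second part by the mean survival time of the uncured. In their semiparametric
analysis, a logistic-Cox model \cite{PD,ST} is fitted to each of two groups, and
the two fitted means at a covariate value $z$ are compared by a permutation test.
The justification is their main theorem, Theorem~4 in Part~II, on the asymptotic
normality of the permuted difference. All our references to \cite{DM}, including
the corrections, concern the first arXiv version.

The difficulty is that a permuted sample mixes the two groups, and a mixture of
logistic-Cox models is usually not such a model. The proof in \cite{DM} first
analyzes the estimator from the pooled sample. It then develops a permutation
version of the infinite-dimensional $Z$-theorem \cite[Theorem~3.3.1]{VW}, checks
its conditions with conditional Donsker theorems and the proofs of Lu \cite{Lu},
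and applies the functional delta method. Other general routes are available.
Chung and Romano \cite{CR} transfer a linear expansion under the mixture law to
permuted samples by coupling and contiguity, provided that the group proportions
converge at rate $n^{-1/2}$. Uniform Hadamard differentiability can also be used,
as in \cite{DFP} for quantiles. Both routes take the expansion of the estimator
as an input, and here that is the main task.

Our proof rests on three observations.
\begin{itemize}
\item One step of the EM algorithm makes the hazard monotone and bounded,
relative to the distribution of the observed event times. All likelihoods can
thus be maximized over one fixed compact set. This gives existence and
consistency together.
\item The two permuted estimators can be compared directly. Their common
centering cancels, so it never has to be estimated or expanded.
\item Given the permutation, the observations are independent. Ordinary
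empirical processes therefore control all remainders. We condition on the data
only at the end, for one scalar linear statistic.
\end{itemize}
Several ingredients are borrowed. Scores indexed by functions of bounded
variation, Helly's theorem and the Fredholm alternative were used in this way by
Murphy \cite{M94,M95}, and by Lu \cite{Lu} for cure models. Compactness of
likelihood maximizers under misspecification appears in \cite{KLF}, and concavity
of the partial likelihood is exploited in \cite{AG}. The EM step is that of
\cite{PD,ST}. The hypergeometric description of a permuted sample is central to
\cite{CR}, and we deduce the rate from the expansion as in the usual $Z$-theorem.

The theorem cannot be proved exactly as printed. Its derivation carries over two
properties of correctly specified models: the derivative of the expected score is
invertible, and it also gives the covariance of the score. We show that each can
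fail under the hypotheses of \cite{DM}. When the first fails, the normalized
statistic can even diverge. We therefore state the first as a condition, and we
dispense with the second by using a sandwich variance, as in \cite{LW}. Nothing
else is added to the hypotheses.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:stat} states the
theorem. The two examples are described in Section~\ref{sec:ex}, followed by a
discussion in Section~\ref{sec:disc}. The whole proof of the theorem is in
Appendix~\ref{app:proofs}. Appendix~\ref{app:ex} verifies the examples and is not
needed for that proof.

\section{Model and notation}\label{sec:model}

Group $i\in\{1,2\}$ supplies $n_i$ copies of $W=(Y,\Delta,X,Z)$ with law $P_i$,
and all $n=n_1+n_2$ observations are independent. Here $Y=\min(T,C)$ and
$\Delta=\1\{T\le C\}$, where $T=\infty$ means cure. The times $T$ and $C$ are
independent given the covariates $X\in\R^{p+1}$ and $Z\in\R^q$, and the first
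coordinate of $X$ equals one. With $\phi(u)=e^u/(1+e^u)$, the model is
\begin{align*}
P_i(T<\infty\mid X,Z)&=\phi(\gamma_i^TX),\\
P_i(T>t\mid T<\infty,X,Z)&=\exp\{-\Lambda_i(t)e^{\beta_i^TZ}\}\,\1\{t<\tau_{0,i}\}.
\end{align*}
We keep the conditions of \cite{DM} and their labels.
\begin{itemize}
\item[(I1)] Cure probabilities lie strictly between $0$ and $1$.
\item[(I2)] The endpoint $\tau_{0,i}$ is finite.
\item[(I3)] $P_i(C>\tau_{0,i}\mid X,Z)>0$ almost surely.
\item[(I4)] $Z$, and $X$ without its intercept, have nonsingular covariance
matrices under $P_i$.
\item[(A1)] On $[0,\tau_{0,i})$, $\Lambda_i$ is bounded, strictly increasing and
continuously differentiable.
\item[(A2)] The covariates are bounded, and $\gamma_i,\beta_i$ are interior
points of compact sets.
\item[(A3)] $P_i(T=\tau_{0,i}\mid T<\infty,Z)$ is bounded away from zero.
\item[(A4)] $t\mapsto P_i(Y\ge t\mid X,Z)$ is continuous on $[0,\tau_{0,i}]$.
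\end{itemize}
They imply that, under $P_i$ and given $(X,Z)$, each of the events
\begin{equation}\label{eq:events}
\{\Delta=1,\,Y<\tau_{0,i}\},\qquad E_i=\{\Delta=1,\,Y=\tau_{0,i}\},\qquad
\{\Delta=0,\,Y>\tau_{0,i}\}
\end{equation}
almost surely has positive probability.

Throughout, $n\to\infty$ and $n_1/n\to\kappa\in(0,1)$, at an arbitrary rate. Put
\[
\kappa_1=\kappa,\quad\kappa_2=1-\kappa,\quad P=\kappa_1P_1+\kappa_2P_2,\quad
a_n=\sqrt{n_1n_2/n},\quad\tau=\max_i\tau_{0,i}.
\]
A uniform random permutation $\pi$, independent of the data, redistributes the
observations into samples of sizes $n_1$ and $n_2$. Their empirical measures are
$Q_1$ and $Q_2$. We write $Qf=\int f\,\dd Q$. The symbols $o_P$ and $O_P$ refer
to the joint law of the data and $\pi$, in outer probability where necessary.

\section{Estimation and asymptotics under random permutation}\label{sec:stat}

\subsection*{The likelihood and its maximizers}

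The parameter is $\xi=(\theta,\Lambda)$, where $\theta=(\gamma,\beta)$ and
$\Lambda$ is a finite measure on $[0,\tau)$. We write $\Lambda(t)=\Lambda([0,t])$
and $\|\xi\|=|\theta|+\sup_t|\Lambda(t)|$. As in \cite{DM}, the survival
probability of the uncured that remains at $\tau$ is placed on $\tau$. Let
$D=\Delta\1\{Y<\tau\}$ and $N_Q(t)=Q[D\1\{Y\le t\}]$. The log-likelihood under a
law $Q$ is
\[
L_Q(\theta,\Lambda)=\int\log\frac{\dd\Lambda}{\dd N_Q}\,\dd N_Q
+Q\,\ell(\theta,\Lambda(Y)),
\]
where, suppressing the argument $W$,
\begin{align*}
\ell(\theta,u)={}&\Delta\{\log\phi(\gamma^TX)-ue^{\beta^TZ}\}+D\beta^TZ\\
&+(1-\Delta)\log\big\{1-\phi(\gamma^TX)
+\1\{Y<\tau\}\phi(\gamma^TX)\exp(-ue^{\beta^TZ})\big\}.
\end{align*}
On bounded sets of $(\theta,u)$, the function $\ell$ and each of its derivatives
are bounded uniformly in $W$. Moreover,
\begin{equation}\label{eq:ell}
\ell\text{ is convex in }u,\qquad
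\Delta e^{\beta^TZ}\le-\partial_u\ell\le e^{\beta^TZ}.
\end{equation}
Mass that is singular to $N_Q$ can only lower $L_Q$, so we take $\Lambda\ll N_Q$.

A maximizer $\hat\xi_i$ of $L_{Q_i}$ is a maximum likelihood estimator for the
$i$th permuted sample. Any measurable choice is allowed, and the value is
arbitrary if no maximizer exists. With $Y_i^*$ the last event time in that
sample, the statistic of interest is
\[
\hat m_z^\pi=\widehat{MST}^\pi_{1,z}-\widehat{MST}^\pi_{2,z},\qquad
\widehat{MST}^\pi_{i,z}=\int_0^{Y_i^*}
\exp\{-\hat\Lambda_i(t)e^{\hat\beta_i^Tz}\}\,\dd t .
\]
A maximizer $\bar\xi=(\bar\theta,\bar\Lambda)$ of $L_P$ is the Kullback--Leibler
minimizer of \cite{DM}. It exists by Lemma~\ref{lem:cons} below. If
$\tau_{0,1}\ne\tau_{0,2}$, then $N_P$ and $\bar\Lambda$ have one atom, at the
smaller endpoint. Otherwise they have none.

\subsection*{The score and its derivative}

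Let $\V$ be the Banach space of pairs $v=(a,h)$, where
$a=(a_\gamma,a_\beta)\in\R^{p+1+q}$ and $h$ has bounded variation on $[0,\tau]$.
Its norm is $\|v\|=|a|+|h(0)|+\mathrm{TV}(h)$. Set
$\langle v,\xi\rangle=a^T\theta+\int h\,\dd\Lambda$. Differentiating $L_Q$ along
$t\mapsto(\theta+ta,(1+th)\,\dd\Lambda)$ at $t=0$ gives $Q\psi_{\xi,v}$, where
\begin{equation}\label{eq:score}
\psi_{\xi,v}=Dh(Y)+a^T\partial_\theta\ell(\theta,\Lambda(Y))
+\partial_u\ell(\theta,\Lambda(Y))\int_{[0,Y]}h\,\dd\Lambda .
\end{equation}
We abbreviate $\psi_v=\psi_{\bar\xi,v}$. At the maximizers,
$Q_i\psi_{\hat\xi_i,v}=0$ and $P\psi_v=0$.

Let a bar over $\ell$ indicate evaluation at $(\bar\theta,\bar\Lambda(Y))$, and
define
\[
H(t)=\int_{[0,t]}h\,\dd\bar\Lambda,\qquad
\binom{A_v}{B_v}=\nabla^2_{\theta,u}\bar\ell\,\binom{a}{H(Y)},\qquad
\bar R(s)=-P[\1\{Y\ge s\}\partial_u\bar\ell\,].
\]
Up to sign, the derivative of the expected score is represented by the operator
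$J:\V\to\V$,
\begin{equation}\label{eq:J}
Jv=\big(-PA_v,\ \ s\mapsto\bar R(s)h(s)-P[\1\{Y\ge s\}B_v]\big).
\end{equation}
The nonsingularity condition is the following.
\begin{itemize}
\item[(N)] $J$ is one-to-one.
\end{itemize}
By \eqref{eq:events} and \eqref{eq:ell}, $\bar R$ is nonincreasing and bounded
away from zero on $[0,\tau]$. Hence $Jv=0$ and $(a,H)=0$ together force $v=0$.
So (N) holds whenever the curvature
\[
\langle Jv,(a,H)\rangle
=-\frac{\dd^2}{\dd t^2}L_P(\bar\theta+ta,\bar\Lambda+tH)\Big|_{t=0}
\]
is positive for all $(a,H)\neq0$.

\subsection*{The permutation limit}

Put $\bar S_z(t)=\exp\{-\bar\Lambda(t)e^{\bar\beta^Tz}\}$. The gradient of the
mean survival time at $\bar\xi$ is
\[
b_z=-e^{\bar\beta^Tz}\Big(\Big(0,\ z\int_0^\tau\bar\Lambda\bar S_z\,\dd t\Big),\ \
s\mapsto\int_s^\tau\bar S_z\,\dd t\Big)\in\V .
\]

\begin{thm}\label{thm:main}
Suppose that (I1)--(I4) and (A1)--(A4) hold, that the maximizer $\bar\xi$ is
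unique, and that (N) holds. Then $J$ has a bounded inverse. For every $z$, with
$f_z=\psi_{J^{-1}b_z}$,
\begin{equation}\label{eq:main}
a_n\hat m_z^\pi=a_n(Q_1-Q_2)f_z+o_P(1).
\end{equation}
Given the data, the law of $a_n\hat m_z^\pi$ converges weakly in probability to
$\mathcal N(0,Pf_z^2)$.
\end{thm}

When $P$ itself follows the model, for instance when the groups are exchangeable,
the usual information identity holds:
\begin{equation}\label{eq:info}
P\psi_v^2=\langle Jv,(a,H)\rangle\qquad\text{for all }v\in\V .
\end{equation}
Under this identity both amendments disappear.

\begin{cor}\label{cor:info}
If \eqref{eq:info} holds, then (N) follows from the other hypotheses of
Theorem~\ref{thm:main}, and the limit variance equals
\begin{equation}\label{eq:naive}
\langle b_z,(a,H)\rangle,\qquad\text{where }(a,h)=J^{-1}b_z .
\end{equation}
\end{cor}

\begin{re}
In \cite{DM}, the role of $J$ is played by an operator $\bar\sigma$ taken over
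from the correctly specified case. Continuous invertibility is asserted in part
c) of the proof of their Lemma~4, by reference to \cite{Lu}. Their variance has
the form \eqref{eq:naive}. It also carries a factor $1/(1-\kappa)$, which must be
a slip, since for exchangeable groups it would contradict their Corollary~3.
\end{re}

\section{Two examples}\label{sec:ex}

Fix $\varepsilon\in(0,1)$ and $r,\nu>0$. Let $\zeta$ give masses
$\varepsilon/2,\,1-\varepsilon,\,\varepsilon/2$ to $-1,0,1$, and let $X=(1,X_1)$
with $X_1\in\{0,1\}$. In group $i$, an uncured lifetime is independent of the
covariates and equals the minimum of $\tau_{0,i}$ and an exponential variable of
rate $\nu$. We take $\tau_{0,1}=1$ and $\tau_{0,2}=3$. The groups are described
by finite measures $\mu_1,\mu_2$.
\begin{itemize}
\item Under $\mu_1$, $X_1=Z^2$. The uncured have mass $1$, with $Z\sim\zeta$. The
cured have mass $1$ at $Z=0$ and mass $r\varepsilon/2$ at each of $Z=\pm1$.
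\item Under $\mu_2$, each of the four combinations of $X_1$ and cure status has
mass $1$, with $Z\sim\zeta$ in each.
\end{itemize}
Let $P_i$ be $\mu_i$ normalized, and choose $\kappa$ so that $P$ is proportional
to $\mu=\mu_1+\mu_2$.

\medskip\noindent
\emph{Setting 1.} $C=4$ in both groups.

\smallskip\noindent
\emph{Setting 2.} $C=4-2X_1$ in group 1, and $C=4$ in group 2.

\medskip
In both settings each group follows a logistic-Cox model with $\beta_i=0$ and
$\Lambda_i(t)=\nu t$. Censoring occurs only after the group's own endpoint, and
(I1)--(I4) and (A1)--(A4) hold.

\begin{prop}\label{prop:ex}
\begin{itemize}
\item[a)] In Setting 1, $\bar\xi$ is unique and (N) holds. At $z=0$, the limit
variance is strictly smaller than \eqref{eq:naive}.
\item[b)] In Setting 2, there are $\varepsilon,r,\nu$ such that $\bar\xi$ is
unique and, at $z=1$, $a_n|\hat m_z^\pi|\to\infty$ in probability.
\end{itemize}
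\end{prop}

By part b), no choice of variance makes the theorem true once (N) is deleted.

\section{Discussion}\label{sec:disc}

The permutation limit comes from the single expansion \eqref{eq:main}. Once
consistency is known, that expansion uses little about $\ell$ beyond smoothness.
Remark~\ref{re:km} shows how it also covers the Kaplan--Meier statistic in Part~I
of \cite{DM}.

A unique Kullback--Leibler minimizer guarantees consistency, but Setting~2 shows
that it does not guarantee the rate $\sqrt n$. Under (N), and if $Pf_z^2>0$,
Slutsky's lemma allows studentization by any consistent estimator of $Pf_z^2$. We
have not studied the consistency of the bootstrap variance estimator used in
\cite{DM}.

\appendix
\section{Proofs}\label{app:proofs}

Besides Helly's selection theorem, we use three textbook results.
\begin{itemize}
\item[(T1)] Under any probability measure, the monotone functions $\R\to[0,1]$
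have $L_2$-bracketing entropy $O(1/\epsilon)$ \cite[Theorem~2.7.5]{VW}. A class
with finite bracketing integral is Donsker \cite[Theorem~19.5]{V}. Its empirical
process is then bounded in probability and asymptotically equicontinuous.
\item[(T2)] On a Banach space, the sum of a boundedly invertible operator and a
compact operator is boundedly invertible if it is one-to-one (Fredholm
alternative).
\item[(T3)] Split uniformly bounded numbers $x_{n1},\dots,x_{nn}$ uniformly at
random into groups of sizes $n_1$ and $n_2$, where $n_1/n\to\kappa\in(0,1)$. If
their empirical variance tends to $\sigma^2$, then $a_n$ times the difference of
the group means converges in law to $\mathcal N(0,\sigma^2)$ \cite{H}. For
$\sigma=0$ this is Chebyshev's inequality.
\end{itemize}
Put $P_{(n)}=(n_1P_1+n_2P_2)/n$ and $\G_i=\sqrt n\,(Q_i-P_{(n)})$. Note that
$P_{(n)}\to P$ in total variation. The following three lemmas do not use (N).

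\begin{lemma}\label{lem:emp}
Let $F(w,x)$ be bounded, measurable, and Lipschitz in $x$ uniformly in $w$, for
$x$ in a bounded box of $\R^k$. Let $\mathcal F$ consist of the functions
$F(W,b(Y))$, where $b$ maps into the box and has coordinates of total variation
at most a fixed constant. Then, for every $\epsilon_n\to0$,
\[
\sup_{f\in\mathcal F}|\G_if|=O_P(1),\qquad
\sup_{f,g\in\mathcal F,\ \|f-g\|_\infty\le\epsilon_n}|\G_i(f-g)|=o_P(1).
\]
In particular, $\sup_{f\in\mathcal F}|Q_if-Pf|=o_P(1)$.
\end{lemma}

\begin{proof}
Each coordinate of $b$ is a difference of bounded monotone functions, and
brackets for these give brackets for $\mathcal F$ of proportional size. By (T1),
$\mathcal F$ is Donsker under $P_1$ and $P_2$. Given $\pi$, the $i$th permuted
sample consists of $K$ draws from $P_1$ and $n_i-K$ draws from $P_2$, all
independent. If $\G'$ and $\G''$ are their ordinary empirical processes, then
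\[
n_i(Q_i-P_{(n)})=\sqrt K\,\G'+\sqrt{n_i-K}\,\G''+(K-n_in_1/n)(P_1-P_2).
\]
The hypergeometric variable $K$ has mean $n_in_1/n$ and variance at most $n$. So
$K$ and $n_i-K$ tend to infinity in probability, and all three coefficients are
$O_P(\sqrt n)$. Both claims hold for $\G'$, $\G''$ and $P_1-P_2$, hence for
$\G_i$.
\end{proof}

Constant coordinates of $b$ account for Euclidean parameters. The indicators
$\1\{Y\ge s\}$ and $\1\{Y\le t\}$ are also admissible coordinates.

\begin{lemma}\label{lem:cons}
$L_P$ attains its maximum, and so does $L_{Q_i}$ with probability tending to one.
If $\bar\xi$ is unique, then $\|\hat\xi_i-\bar\xi\|=o_P(1)$.
\end{lemma}

\begin{proof}
Let $Q\in\{P,Q_1,Q_2\}$. Statements about $Q_i$ hold with probability tending to
one.

\emph{Step 1: bounding $\theta$.}
Put $r_Q(s,\beta)=Q[\Delta\1\{Y\ge s\}e^{\beta^TZ}]$. Drop the nonpositive terms
of $L_Q$ that come from censoring before $\tau$, and use
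$\log\lambda-r\lambda\le-\log r$. This gives
$L_Q(\theta,\Lambda)\le U_Q(\theta)$ for the concave function
\begin{align*}
U_Q(\theta)={}&Q\big[\Delta\log\phi(\gamma^TX)
+(1-\Delta)\1\{Y\ge\tau\}\log\{1-\phi(\gamma^TX)\}\big]\\
&+Q\big[D\{\beta^TZ-\log r_Q(Y,\beta)\}\big].
\end{align*}
For $Q=P$, the first line tends to $-\infty$ along every ray in $\gamma$, by (I4)
and \eqref{eq:events} in a group with $\tau_{0,i}=\tau$. Events of group $i$
occur no later than $\tau_{0,i}$. So, with $z_i$ the mean of $Z$ under
$P_i(\,\cdot\mid D=1)$, the second line is at most
\[
-\sum_{i=1}^2\kappa_iP_i(D=1)\,
\log\big(\kappa_iP_i[\1_{E_i}e^{\beta^T(Z-z_i)}]\big).
\]
For $\beta\ne0$, (I4) and \eqref{eq:events} show that $\beta^T(Z-z_i)>0$ with
positive $P_i$-probability on $\{D=1\}$, hence also on $E_i$. The bound thus tends
to $-\infty$ along every ray in $\beta$. By concavity, $U_P(\theta)\to-\infty$ as
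$|\theta|\to\infty$.

Let $c=L_P(0,N_P)$, and choose $\rho$ with $U_P<c-2$ on $\{|\theta|=\rho\}$. On
$[0,\tau]\times\{|\beta|\le\rho\}$, the function $r_P$ is monotone in $s$ and
bounded away from zero. Lemma~\ref{lem:emp} gives $r_{Q_i}\to r_P$ uniformly
there, and then
\[
\sup_{|\theta|=\rho}U_Q(\theta)<c-1<L_Q(0,N_Q)\le U_Q(0).
\]
By concavity, $U_Q<c-1$ outside the ball as well. Only $|\theta|\le\rho$ need be
considered.

\emph{Step 2: one EM step.}
For such $\theta$ and $\dd\Lambda=\lambda\,\dd N_Q$, let
\[
R(s)=-Q[\1\{Y\ge s\}\partial_u\ell(\theta,\Lambda(Y))],\qquad
\dd\Lambda'=\dd N_Q/R .
\]
The mass $Q(\Delta=1,Y=\tau)$ is bounded away from zero. So, by \eqref{eq:ell},
$R$ is nonincreasing on $[0,\tau]$ with values in $[1/M,M]$, for a fixed $M$.
Convexity of $\ell$ in $u$ and Fubini's theorem give
\[
L_Q(\theta,\Lambda')-L_Q(\theta,\Lambda)
\ge\int\{R\lambda-1-\log(R\lambda)\}\,\dd N_Q ,
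\]
which is positive unless $\Lambda=\Lambda'$. Hence all three maximizations reduce
to the same set
\[
\mathcal K=\{(\theta,\lambda):\ |\theta|\le\rho,\
\lambda:[0,\tau]\to[1/M,M]\text{ nondecreasing}\}.
\]

\emph{Step 3: Wald's argument.}
For $k=(\theta,\lambda)\in\mathcal K$, write
$\xi_Q(k)=(\theta,\lambda\,\dd N_Q)$. By Helly's theorem, $\mathcal K$ is
sequentially compact under pointwise convergence. By dominated convergence,
$\xi_Q(k)$ and $L_Q(\xi_Q(k))$ are sequentially continuous in $k$. So the maxima
are attained. If $\bar\xi$ is unique, it also follows that
$L_P(\xi_P(k_j))\to L_P(\bar\xi)$ forces $\|\xi_P(k_j)-\bar\xi\|\to0$. Finally,
Lemma~\ref{lem:emp} gives, in turn,
\[
\sup_{k\in\mathcal K}\|\xi_{Q_i}(k)-\xi_P(k)\|=o_P(1),\qquad
\sup_{k\in\mathcal K}|L_{Q_i}(\xi_{Q_i}(k))-L_P(\xi_P(k))|=o_P(1).
\]
Write $\hat\xi_i=\xi_{Q_i}(\hat k_i)$. The second relation yields
$L_P(\xi_P(\hat k_i))\to L_P(\bar\xi)$ in probability, and the first completes
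the proof.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $\bar\xi$ be unique, and put
$\delta=(\delta_\theta,\delta_\Lambda)=\hat\xi_1-\hat\xi_2$. Uniformly over $v$
in bounded subsets of $\V$,
\begin{equation}\label{eq:key}
\sqrt n\,\langle Jv,\delta\rangle
=\sqrt n\,(Q_1-Q_2)\psi_v+o_P(1+\sqrt n\,\|\delta\|).
\end{equation}
Moreover,
\begin{equation}\label{eq:mst}
\hat m_z^\pi=\langle b_z,\delta\rangle+o_P(\|\delta\|).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:score}, $\psi_{\xi,v}$ depends on $\xi$ only through the vector
$(\theta,\Lambda(Y),\int_{[0,Y]}h\,\dd\Lambda)$, and it does so smoothly. This
vector is linear in $\xi$. It is $O(\|\xi\|)$, also for signed $\Lambda$, by
integration by parts. Lemma~\ref{lem:cons} and Taylor's formula therefore give,
uniformly in $W$ and $v$, that $\psi_{\hat\xi_i,v}-\psi_v=o_P(1)$ and
\[
\psi_{\hat\xi_1,v}-\psi_{\hat\xi_2,v}
=A_v^T\delta_\theta+B_v\delta_\Lambda(Y)
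+\partial_u\bar\ell\int_{[0,Y]}h\,\dd\delta_\Lambda+o_P(\|\delta\|).
\]
The linear part is uniformly $O(\|\delta\|)$. By Fubini's theorem its
$P$-integral is $-\langle Jv,\delta\rangle$, and passing from $P$ to $P_{(n)}$
changes this by $o(\|\delta\|)$. Now subtract the two score equations:
\begin{align*}
0&=\sqrt n\,\big(Q_1\psi_{\hat\xi_1,v}-Q_2\psi_{\hat\xi_2,v}\big)\\
&=\G_1\psi_{\hat\xi_1,v}-\G_2\psi_{\hat\xi_2,v}
-\sqrt n\,\langle Jv,\delta\rangle+o_P(\sqrt n\,\|\delta\|).
\end{align*}
Lemma~\ref{lem:emp} applies to the scores, with
$b=(\theta,a,\Lambda,h,\int_{[0,\cdot]}h\,\dd\Lambda)$. It gives
$\G_i\psi_{\hat\xi_i,v}=\G_i\psi_v+o_P(1)$ uniformly in $v$. Since
$\G_1-\G_2=\sqrt n\,(Q_1-Q_2)$, this proves \eqref{eq:key}.

With probability tending to one, both permuted samples contain an event at
$\tau$, so that $Y_1^*=Y_2^*=\tau$. Taylor's formula for
$\exp(-ue^{\beta^Tz})$, followed by Fubini's theorem, then gives \eqref{eq:mst}.
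\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map $(a,h)\mapsto(a,\bar Rh)$ is boundedly invertible on $\V$. It differs
from $J$ by
\[
v\mapsto\big(a+PA_v,\ P[\1\{Y\ge\cdot\}B_v]\big),
\]
whose value has norm $O(|a|+\|H\|_\infty)$. By Helly's theorem and dominated
convergence, every bounded sequence in $\V$ has a subsequence along which $a$
converges and $H$ converges uniformly. The difference is therefore compact, and
$J^{-1}$ exists and is bounded by (N) and (T2).

Apply \eqref{eq:key} to $v=J^{-1}(a,\pm\1_{[0,t]})$, and take the supremum over
$|a|\le1$, $t\le\tau$ and the sign. By Lemma~\ref{lem:emp},
\[
\sqrt n\,\|\delta\|\le O_P(1)+o_P(\sqrt n\,\|\delta\|),
\]
so $\sqrt n\,\|\delta\|=O_P(1)$. Now \eqref{eq:key} with $v=J^{-1}b_z$, together
with \eqref{eq:mst}, is \eqref{eq:main}.

The function $f_z$ is bounded and $Pf_z=0$. Its empirical variance over all $n$
observations thus tends almost surely to $Pf_z^2$. By (T3), the conditional law
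of $a_n(Q_1-Q_2)f_z$ tends to $\mathcal N(0,Pf_z^2)$. Let $e_n$ be the remainder
in \eqref{eq:main}. The bounded Lipschitz distance between that law and the
conditional law of $a_n\hat m_z^\pi$ is at most
$\mathbb E[\min(|e_n|,2)\mid\text{data}]$, which tends to zero in mean.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:info}]
If $Jv=0$, then $\psi_v=0$ almost surely by \eqref{eq:info}. We use (I4) and
\eqref{eq:events} in a group with $\tau_{0,i}=\tau$. On $\{\Delta=0,Y>\tau\}$ we
get $a_\gamma^TX=0$, so $a_\gamma=0$. On $E_i$ we get
$H(\tau)+\bar\Lambda(\tau)a_\beta^TZ=0$, so $a_\beta=0$ and $H(\tau)=0$. On
$\{D=1\}$, in both groups, we then get $h(Y)=e^{\bar\beta^TZ}H(Y)$. Thus $|h|$ is
at most a constant times $|H|$, $\bar\Lambda$-almost everywhere. Since
$\bar\Lambda$ has at most one atom, Gronwall's inequality, run forward from $0$
and backward from $\tau$, gives $H=0$. Hence $v=0$. Formula \eqref{eq:naive} is
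\eqref{eq:info} at $v=J^{-1}b_z$.
\end{proof}

\begin{re}\label{re:km}
Theorem~2 of \cite{DM} concerns the model without covariates, where sufficient
follow-up gives $P(Y>\tau)>0$. Omit $\theta$, let $\Lambda$ live on $[0,\tau]$,
and take $D=\Delta$ and $\ell=-u$. Then $\hat\Lambda_i$ is the Nelson--Aalen
estimator, which is consistent by Lemma~\ref{lem:emp}. Here $Jh=\bar Rh$, so
\eqref{eq:key} and the rate hold as before, with no further condition. Let
$\hat S_i$ and $S$ be the survival functions obtained from $\hat\Lambda_i$ and
$\bar\Lambda$ by product integration. Duhamel's identity \cite{GJ} reads
\[
\hat S_1(t)-\hat S_2(t)=-\int_{[0,t]}\hat S_1(s-)
\frac{\hat S_2(t)}{\hat S_2(s)}\,\dd\delta_\Lambda(s).
\]
The same identity for $\hat S_i$ and $S$ shows that $\hat S_i\to S$ uniformly in
probability. So the integrands, which have uniformly bounded variation, converge
uniformly to $k_t(s)=\1\{s\le t\}S(s-)S(t)/S(s)$. By \eqref{eq:key} and
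Lemma~\ref{lem:emp}, uniformly in $t$,
\[
a_n\{\hat S_1(t)-\hat S_2(t)\}=-a_n(Q_1-Q_2)\psi_{k_t/\bar R}+o_P(1).
\]
The mean $\{\int_0^\tau S\,\dd t-\tau S(\tau)\}/\{1-S(\tau)\}$ is a smooth
function of two linear functionals of $S$. Hence (T3) again gives a centered
normal permutation limit.
\end{re}

\section{Verification of the examples}\label{app:ex}

Replacing $P$ by $\mu$ changes $L_P$ only by a positive factor and an additive
constant. Put
\[
R_0(s)=\mu(\Delta=1,Y\ge s),\qquad d=N_\mu(3),\qquad
w(\beta)=1+\varepsilon(\cosh\beta-1).
\]
Neither $R_0$ nor $N_\mu$ depends on $\varepsilon$ or $r$. The measure
$\dd N_\mu/R_0$ equals $\nu\,\dd s$ plus an atom of size $1/3$ at $s=1$. Given
$\Delta=1$, the variable $Z$ has law $\zeta$ and is independent of $Y$. So, with
$\lambda=w(\beta)\,\dd\Lambda/\dd N_\mu$, the uncensored observations contribute
\begin{equation}\label{eq:lat}
\int(\log\lambda-R_0\lambda)\,\dd N_\mu-d\log w(\beta)
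\end{equation}
to $L_\mu$, apart from their logistic terms. Also, $P$ is invariant under
$Z\mapsto-Z$. If $\bar\beta=0$, the operator $J$ therefore has no cross terms
between $a_\beta$ and $(a_\gamma,h)$.

\begin{proof}[Proof of Proposition~\ref{prop:ex} a)]
The rest of $L_\mu$ is a logistic log-likelihood, with both outcomes present for
both values of $X_1$. So the maximizer is unique, with $\bar\beta=0$ and
$\dd\bar\Lambda=\dd N_\mu/R_0$. The operator $J$ is block diagonal. Its blocks
are the logistic information matrix, the number $P[\Delta Z^2\bar\Lambda(Y)]>0$,
and multiplication by $\bar R$. Hence (N) holds.

For $z=0$ we have $J^{-1}b_0=(0,h)$ with $h<0$ on $[0,3)$, and
$f_0=Dh(Y)-\Delta H(Y)$. Expression \eqref{eq:naive} equals $\int h^2\,\dd N_P$.
Using $\dd(H^2)(s)=(2H(s)-h(s)\bar\Lambda(\{s\}))\,\dd H(s)$, we find instead
\[
Pf_0^2=\int h(s)^2\big(1-\bar\Lambda(\{s\})\big)\,\dd N_P(s)
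=\int h^2\,\dd N_P-\tfrac13h(1)^2N_P(\{1\}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex} b)]
\emph{Step 1: reduction to three variables.}
The logit in the stratum $X_1=0$ enters $L_\mu$ through a separate logistic term,
which has a unique maximum. Let $g$ be the logit in the stratum $X_1=1$, and
define $t$ by $e^t=\int_{[0,2]}\lambda\,\dd N_\mu$.

For fixed $t$, the integral in \eqref{eq:lat} has the unique maximizer
$\lambda=1/(R_0+\eta\1_{[0,2]})$. The Lagrange multiplier $\eta=\eta(t)$ is
smooth, has negative derivative, and runs from $\infty$ to $-R_0(2)$. The maximal
value $G(t)$ satisfies $G'(t)=\eta(t)e^t$. So $G$ increases up to the point $t_*$
given by $e^{t_*}=2\nu+1/3$, decreases afterwards, and has $G''(t_*)<0$.

Let $k(g,t)=\log\{1-\phi(g)+\phi(g)\exp(-e^t)\}$. It remains to maximize
$F_0+\varepsilon F_1$ over $(g,t,\beta)$, where
\begin{align*}
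F_0&=G(t)+\log\phi(g)+\log\{1-\phi(g)\},\\
F_1&=\log\phi(g)-\frac d\varepsilon\log w(\beta)
+\frac r2\sum_{\pm}k\big(g,\,t-\log w(\beta)\pm\beta\big).
\end{align*}
The function $F_0$ has a well-separated, nondegenerate maximum at $(0,t_*)$. The
function $F_1$ is even in $\beta$, extends smoothly across $\varepsilon=0$, and
satisfies $F_1\le-(d/\varepsilon)\log w(\beta)\le0$.

\emph{Step 2: choice of the constants.}
With $u=e^t$, we have $\partial_t^2k(0,t)=u\phi(-u)\{u\phi(u)-1\}$. This tends to
zero as $t\to\pm\infty$, is positive for large $u$, and is negative for $u\le1$.
It thus attains a positive global maximum $K_*$ at some $u>1$. Choose $\nu>0$ so
that $e^{t_*}$ is such a point, and put $r_0=d/K_*$. Define
\[
\Pi(\beta;\varepsilon,r)
=\varepsilon^{-1}\Big\{\max_{g,t}(F_0+\varepsilon F_1)-\max_{g,t}F_0\Big\}.
\]
Fix $B>0$, and let $|\beta|\le B$, with $r$ near $r_0$ and $\varepsilon$ small.
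Since $F_1\le0$, every maximizing $(g,t)$ lies near $(0,t_*)$, where the function
is strictly concave. By the implicit function theorem, the maximizer is unique and
smooth in $(\beta,\varepsilon,r)$. Hence $\Pi$ is even in $\beta$ and smooth up
to $\varepsilon=0$, with
\[
\Pi(\beta;0,r)=-\log2-d(\cosh\beta-1)+\frac r2\sum_\pm k(0,t_*\pm\beta).
\]
In particular, $\partial_\beta^2\Pi(0;0,r)=rK_*-d$. The implicit function theorem
now provides a smooth $r(\varepsilon)$ with $r(0)=r_0$ and
\begin{equation}\label{eq:flat}
\partial_\beta^2\Pi(0;\varepsilon,r(\varepsilon))=0 .
\end{equation}
From now on $r=r(\varepsilon)$.

\emph{Step 3: uniqueness.}
By evenness and \eqref{eq:flat}, the ratio $\{\Pi(\beta)-\Pi(0)\}/\beta^4$ is
jointly continuous in $(\beta,\varepsilon)$, including at $\beta=0$. At
$\varepsilon=0$ it is at most
\[
\beta^{-4}\{-d(\cosh\beta-1)+r_0K_*\beta^2/2\}\le-d/24 .
\]
So $\Pi(\beta)<\Pi(0)$ for $0<|\beta|\le B$ and small $\varepsilon$. For
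$|\beta|>B$ we have $\Pi(\beta)\le-(d/\varepsilon)\log w(B)$, and this bound tends
to $-d(\cosh B-1)$. Take $B$ so large that this limit is below $\Pi(0;0,r_0)$.
For small $\varepsilon$, the maximizer $\bar\xi$ is then unique and has
$\bar\beta=0$.

\emph{Step 4: the kernel of $J$.}
Let $v_0$ have $a_\beta=1$ and all other components zero, and let
$\V_0=\{v:a_\beta=0\}$. By symmetry, $J\V_0\subset\V_0$ and
$Jv_0=-\partial_\beta^2L_P(\bar\xi)\,v_0$. The maximizing $(\gamma,\Lambda)$ for
given $\beta$ is smooth and even in $\beta$. Hence $\partial_\beta^2L_P(\bar\xi)$
is a multiple of \eqref{eq:flat}, and $Jv_0=0$.

The observations censored before $\tau$ have mass $O(\varepsilon)$. For all other
observations, $\ell$ is a logistic term plus a term affine in $u$. So, for
$v\in\V_0$,
\[
\langle Jv,(a,H)\rangle\ge\int h^2\,\dd N_P+c_1|a|^2
-c_2\varepsilon\{|a|^2+H(2)^2\},\qquad H(2)^2\le c_2\int h^2\,\dd N_P,
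\]
with positive constants that do not depend on small $\varepsilon$. Fix
$\varepsilon$ small enough. Then $J$ is one-to-one on $\V_0$, and it is boundedly
invertible there by (T2), as in the proof of Theorem~\ref{thm:main}.

\emph{Step 5: divergence.}
Equation \eqref{eq:key} with $v=v_0$ reads
\[
\sqrt n\,(Q_1-Q_2)\psi_{v_0}=o_P(1+\sqrt n\,\|\delta\|).
\]
Since $\psi_{v_0}=-Z\bar\Lambda(3)$ on $E_2$, the left side has a nondegenerate
normal limit by (T3). Therefore $\sqrt n\,\|\delta\|\to\infty$ in probability.
Using \eqref{eq:key} on $\V_0$, we obtain
\[
|\delta_\gamma|+\|\delta_\Lambda\|_\infty
=O_P(n^{-1/2})+o_P(\|\delta\|)=o_P(\|\delta\|).
\]
Hence $|\delta_\beta|/\|\delta\|\to1$ in probability. At $z=1$, \eqref{eq:mst}
now gives
\[
a_n|\hat m_1^\pi|=a_n\|\delta\|
\Big\{\int_0^3\bar\Lambda e^{-\bar\Lambda}\,\dd t+o_P(1)\Big\}\to\infty
\quad\text{in probability.}\qedhere
\]
\end{proof}

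\end{document}
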